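# Which Lifetime Models Can Be Safely Subsampled? A Classification for Left-Truncated and Heavily Censored Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling methods for massive reliability data maximize a reweighted likelihood, and their theory assumes that the full-data likelihood has a unique, nondegenerate maximum. This article determines when a lifetime model guarantees that assumption under left truncation and right censoring. A pointwise inequality for the hazard is necessary and sufficient. When it fails, there are data sets on which the subsample estimator does not settle near any value. For analytic models with at least three parameters, the inequality holds locally if and only if, after reparametrization, the hazard is a convex and log-concave function of a linear predictor. Hence the generalized limited failure population model used for hard drives fails on every open set of parameters, and Weibull regression is the only analytic log-location-scale regression model that succeeds. The threshold of three parameters is sharp. The lognormal model is not of this form, yet its likelihood has at most one stationary point under every pattern of left truncation, right censoring and weighting.

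**Keywords:** Subsampling, Left Truncation, Unimodal Likelihood, Lognormal Distribution, Reliability Analysis.

## 1. Introduction

Field reliability databases follow very large fleets in which few units fail. The Backblaze hard drive records are a standard example. Drives enter a reporting period at different ages, and nearly all are still working when it ends, so the data are left-truncated and heavily censored. Mittman et al. (2019) described them by the generalized limited failure population (GLFP) model of Chan and Meeker (1999).

Subsampling lowers the cost of fitting such models. Optimal probabilities are available for logistic regression (Wang et al., 2018) and for Cox regression with rare events (Keret and Gorfine, 2023). Ruan et al. (2024) gave two schemes, RDS and RDCS, for general parametric lifetime models. Their theory assumes that the full-data maximum likelihood estimator (MLE) is unique and has a negative definite Hessian. They discuss these assumptions for the exponential and Weibull distributions, and apply the schemes to the GLFP model.

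An analyst who subsamples never inspects the full likelihood, so such a guarantee should come from the model. The classical guarantees rest on concavity in suitable coordinates (Wedderburn, 1976; Olsen, 1978; Burridge, 1981). Left truncation subtracts a log-survival term for each unit, which breaks the usual argument for log-location-scale families. We know of no description of the models that remain safe, and of no general uniqueness theorem even for the lognormal model.

This article makes three contributions. (i) We give an exact criterion for a lifetime model to have no spurious stationary points, and show that it decides whether RDS and RDCS are valid for all informative data sets. (ii) We classify, locally in the parameter, all analytic models with three or more parameters that meet the criterion. (iii) We show that the classification breaks down with two parameters, by proving uniqueness for the lognormal model.

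Section 2 sets up the problem. Section 3 gives the criterion and its consequences for subsampling, and Section 4 gives the classification. Section 5 treats models for hard drive data, and Section 6 concludes. All proofs are in the appendix.

## 2. Subsampling for Truncated and Censored Data

### 2.1 Notations and Problem Formulation

Let $x=(t,z)\in\mathcal X=I\times\mathcal Z$, where $I\subset(0,\infty)$ is an open interval of ages. The covariate $z$ ranges over an open convex set $\mathcal Z$, or is absent. The hazard is $h(x;\theta)$, with $\theta$ in an open set $\Theta\subset\mathbb R^d$.

A record consists of an entry age $t_{il}$ and an exit age $t_i>t_{il}$ in $I$, a covariate $z_i$, and an indicator $C_i$ that equals 1 for a censored unit. With $x_i=(t_i,z_i)$, its log-likelihood is

$$l_i(\theta)=(1-C_i)\log h(x_i;\theta)-\int_{t_{il}}^{t_i}h(t,z_i;\theta)\,dt .$$

A *data set* is a finite list of records with weights $w_i>0$, and its log-likelihood is $l_w=\sum_i w_il_i$. The weights may be frequencies or sampling weights.

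We call the model **unimodal on** $K\subset\Theta$ if, for every data set, every stationary point of $l_w$ in the interior $K^\circ$ maximizes $l_w$ over $K$.

A data set is *informative* on $K$ if the map $\theta\mapsto(h(x_i;\theta))_{i:C_i=0}$ is injective on $K$ and has injective derivative there.

Cutting a censored record into consecutive pieces leaves $l_w$ unchanged. So restricting attention to censoring rates above any fixed level below 1 does not change which models are unimodal.

### 2.2 Subsampling Based Estimators

RDS draws $r$ records with replacement, using fixed positive probabilities $\pi_i$. A record drawn $N_i$ times gets weight $W_i=w_iN_i/(r\pi_i)$. RDCS keeps $W_i=w_i$ for all failures and makes the $r$ draws among the censored records. In both cases the estimator $\tilde\theta$ maximizes $l_W$ over a compact set $K$.

## 3. Theoretical Supports

Write $s(x;\theta)=\partial_\theta\log h(x;\theta)$. For $v\in\mathbb R^d$, put

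$$u_v=v^\top s,\qquad q_v=v^\top(\partial_\theta^2\log h)\,v .$$

Let $U_\theta=\{u_v:v\in\mathbb R^d\}$, a space of functions of $x$. The following holds throughout.

**Assumption 1.** The hazard is positive and real analytic on $\mathcal X\times\Theta$. Distinct parameters give distinct hazards, and $\dim U_\theta=d$ for every $\theta$.

Appendix A.1 checks this for the models used below.

### 3.1 Theoretical Properties of the Likelihood

**Theorem 1.** Let $K\subset\Theta$ be compact with nonempty interior. The following are equivalent.

(a) The model is unimodal on $K$.

(b) For all $\theta_0\in K^\circ$ and $\theta_1\in K$ there is $v\in\mathbb R^d$ such that $\rho=h(\cdot\,;\theta_1)/h(\cdot\,;\theta_0)$ satisfies
$$\log\rho(x)\le v^\top s(x;\theta_0)\le\rho(x)-1\qquad\text{for all }x\in\mathcal X. \tag{1}$$

(c) For every informative data set, a maximizer over $K$ that lies in $K^\circ$ is the only maximizer, and its Hessian is negative definite.

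Statement (c) is the assumption that subsampling theory needs. Statement (b) involves no data.

### 3.2 Theoretical Properties of Subsampling

**Theorem 2.** Let $K$ be as in Theorem 1, and let $r\to\infty$.

(i) Suppose the model is unimodal on $K$. For every informative data set with an interior maximizer $\hat\theta$, and all positive probabilities, $\sqrt r(\tilde\theta-\hat\theta)$ is asymptotically centered normal under RDS and RDCS.

(ii) Suppose it is not. Then there is an informative data set with an interior maximizer that has the following property. For every positive RDS probability vector, and for all positive RDCS probability vectors with at most one exception, there is $\varepsilon>0$ such that
$$\liminf_{r\to\infty}\ \inf_{\theta\in K}P(\|\tilde\theta-\theta\|>\varepsilon)\ge\tfrac13 .$$
This remains true if the full-data weights are perturbed by $o(r^{-1/2})$.

**Remark 1.** The data set in (ii) has two tied maximizers, one of which may lie on the boundary of $K$. The last sentence shows that a near tie is enough. In particular, (ii) covers ordinary samples made of $\lfloor nw_i\rfloor$ copies of each record, with $n\ge r$.

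## 4. Classification of Lifetime Models

### 4.1 Models with Three or More Parameters

If $h$ is both convex and log-concave in the parameter, then every $l_w$ is concave. Paninski (2004) used this sufficient condition for point process models. Our main theorem says that, locally and up to coordinates, it is the only way to be unimodal.

**Theorem 3.** Let $d\ge3$. The following are equivalent.

(a) Every parameter value has a neighborhood on which the model is unimodal.

(b) Every parameter value has a neighborhood with smooth coordinates $\xi$, ranging over a convex set, in which
$$h(x;\xi)=G_x\big(b(x)^\top\xi\big)$$
for vectors $b(x)\in\mathbb R^d$ and functions $G_x$ that are convex and log-concave.

If these hold, then at every $\theta$ there is a function $a:\mathcal X\to[0,1]$ such that
$$q_v+a\,u_v^2\in U_\theta\qquad\text{for all }v. \tag{2}$$

No covariates are needed, and the age interval $I$ may be arbitrarily short. Condition (2) does not depend on the parametrization, so a model can be excluded without searching for coordinates.

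### 4.2 Models with Two Parameters

**Theorem 4.** Consider the lognormal model with $(\mu,\sigma)\in\mathbb R\times(0,\infty)$, allowing also $t_{il}=0$.

(i) Any two parameter values are joined by a smooth curve along which every $l_i$ is strictly concave. Hence every weighted left-truncated and right-censored likelihood has at most one stationary point, and such a point is its unique global maximizer.

(ii) Condition (2) fails at every parameter value. In particular, no coordinates make all these likelihoods concave on any open set.

The theorem does not assert existence, since the supremum may be approached at the boundary. The curves in (i) keep the hazard fixed at one age, or keep $\sigma$ fixed.

Having only two parameters is not enough by itself.

**Proposition 1.** With $I=(0,\infty)$, the log-logistic and gamma models are not unimodal on their parameter spaces.

## 5. Case Study: Models for Hard Drive Data

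The GLFP survival function is $(1-\pi_gF_1)(1-F_2)$, where $F_j$ is Weibull with parameters $(\beta_j,\eta_j)$ and $0<\pi_g<1$.

**Corollary 1.** Whether $\pi_g$ is fixed or estimated, the GLFP model violates (2) at every parameter value and on every age interval. Hence Theorem 2(ii) applies to every compact $K$ with nonempty interior.

So neither fixing $\pi_g$ nor bounding the shape parameters removes the problem. Spurious stationary points also occur when the model is true.

**Proposition 2.** For a dense set of GLFP parameters $\theta_0$ there are ages $t_1,\dots,t_{d-1}$ with the following property. Let $\varepsilon=n^{-1/3}$. For each $j$, follow $n$ independent units from age $t_j-\varepsilon$ to age $t_j+\varepsilon$, with lifetimes generated under $\theta_0$. Then the probability that the likelihood has a saddle point stays bounded away from zero as $n\to\infty$.

This design has a few installation cohorts and a short reporting period. The number of failures is of order $n^{2/3}$, and the censoring rate tends to 1.

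Covariates such as temperature usually enter through a log-location-scale model.

**Corollary 2.** Let $\log T=\mu+z^\top\gamma+\sigma\epsilon$, with at least one covariate and with $\mu,\gamma,\sigma$ unknown. Suppose $\epsilon$ has a positive analytic density on $\mathbb R$. The model is unimodal on some nonempty open set if and only if it is the Weibull regression model. In that case it is unimodal on its whole parameter space.

| Model | Unimodal? |
|---|---|
| Weibull, with or without covariates | Yes |
| Lognormal without covariates | Yes |
| Gamma, log-logistic | No |
| Lognormal or log-logistic regression | On no open set |
| GLFP | On no open set |

## 6. Conclusion

One inequality for the hazard decides whether a lifetime model can be subsampled without assumptions on the shape of its likelihood. With three or more parameters it forces a generalized linear hazard. With two parameters the lognormal model is an exception. The negative results concern what can happen for some data, and do not show that the actual Backblaze likelihood is multimodal.

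The results relate to earlier work as follows. (i) For normal errors, Olsen (1978) proved uniqueness under censoring and Orme (1989) under truncation. When both are present, Theorem 4 shows that uniqueness holds for one sample, and Corollary 2 shows that unimodality fails for regression. Balakrishnan and Mitra (2011) and Poudyal (2021) developed estimation procedures for such lognormal data. Kreer et al. (2022) left uniqueness open for the log-logistic model with one common truncation point; Proposition 1 does not settle that case. (ii) Sablica et al. (2026) characterize the logit model, within a class of categorical models, by concavity in given coordinates. Boumal et al. (2026) find hidden convexity in a single Polyak–Łojasiewicz function. Theorem 3 assumes no concavity and produces one coordinate system for all data sets. (iii) Inequality (1) is a pointwise form of Hanson's (1981) invexity. Theorems 1(c) and 2 follow the classical link between unique best approximation and convexity, which Mendelson (2008) used for empirical risk minimization. The curved Gaussian limit behind Proposition 2 is of the kind studied by Andrews and Mikusheva (2016).

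An explicit list of all unimodal two-parameter models remains open. A first case is the gamma model with shape at least one.

## Appendix

### A.1 Justification for Assumption 1

By analyticity, identities on $\mathcal X$ extend to all ages and covariate values in the models below.

*GLFP.* The hazard is $h_1+h_2$, where $h_2=\lambda t^{\beta_2-1}$ and $h_1=\pi_gf_1/(1-\pi_gF_1)$. The function $h_1$ and its parameter derivatives decay faster than any power of $t$, so the tail separates the two terms. The term $h_2$ determines $(\lambda,\beta_2)$, and its derivatives span $\{h_2,h_2\log t\}$. The term $h_1$ determines $\pi_gF_1$, whose derivatives span the independent functions $F_1$, $tf_1$ and $tf_1\log t$.

*Log-location-scale models.* Identifiability is standard. Let $e^{\varphi}$ be the hazard of $\epsilon$, and put $\omega=(\log t-\mu-z^\top\gamma)/\sigma$. Then $U_\theta$ is spanned by $1+\omega\varphi'(\omega)$, $\varphi'(\omega)$ and the $z_j\varphi'(\omega)$. These are independent, because $\varphi'\not\equiv0$ and $1+(\omega+c)\varphi'$ equals 1 at $\omega=-c$.

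*Gamma.* Identifiability is standard. As $t\to0$, the shape score is unbounded and the rate score has a positive limit.

### A.2 Proofs of Theorems 1 and 2

**Lemma 1.** Suppose the model is unimodal on a set $K$, and let $\theta_0\in K^\circ$. Then (1) has a solution for each $\theta_1\in K$. Moreover, for each $v$ there is $c\in U_{\theta_0}$ with
$$0\le c-q_v\le u_v^2\qquad\text{on }\mathcal X. \tag{3}$$

*Proof.* Let $T(l)$ denote either $l(\theta_1)-l(\theta_0)$ or $v^\top\ddot l(\theta_0)v$. As the data set varies, the pairs $(\dot l(\theta_0),T(l))$ form a convex cone $\mathcal C$.

Consider records on $(t-\varepsilon,t]$ as $\varepsilon\to0$. A failure with weight 1 gives $l\to\log h(x;\cdot)$. A censored record with weight $1/\varepsilon$ gives $l\to-h(x;\cdot)$. Both limits hold locally in $C^2$. So the projection of $\mathcal C$ on $\mathbb R^d$ is a convex cone whose closure contains every $\pm s(x;\theta_0)$. It is therefore all of $\mathbb R^d$.

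Put $\psi(g)=\sup\{T:(g,T)\in\mathcal C\}$. Unimodality gives $\psi(0)=0$, so $\psi(g)+\psi(-g)\le0$. Thus $\psi$ is finite and concave, and has a supergradient $p$ at 0. This means $T(l)\le p^\top\dot l(\theta_0)$ for all data sets. Applying this to the two limits gives (1) for the first choice of $T$, and (3) with $c=p^\top s$ for the second. ∎

**Proof of Theorem 1.** Lemma 1 gives (a)⇒(b). Conversely, (1) gives
$$l_w(\theta_1)-l_w(\theta_0)=\sum_iw_i\Big\{(1-C_i)\log\rho(x_i)-\int(\rho-1)h\,dt\Big\}\le v^\top\dot l_w(\theta_0),$$
where $h$ is taken at $\theta_0$. So (b)⇒(a).

*(a)⇒(c).* Let $\theta_0\in K^\circ$ and $\theta_1$ both be maximizers. Equality holds above. So $v^\top s=\log\rho$ at each failure point, and $v^\top s=\rho-1$ on the interval ending there. Hence $\rho=1$ at every failure point, and $\theta_1=\theta_0$.

Next, with $e=c-q_v$ from (3), stationarity gives
$$v^\top\ddot l_wv=-\sum_iw_i\Big\{(1-C_i)e(x_i)+\int(u_v^2-e)h\,dt\Big\}\le0 .$$
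Equality forces $e=0$ and $e=u_v^2$ at every failure point, so $v=0$.

*(c)⇒(a).* Let a data set $\mathcal D$ have a stationary point $\theta_0\in K^\circ$. We first build an auxiliary data set $\mathcal A$.

By Assumption 1 and compactness, there are finitely many points $x_j=(t_j,z_j)$ such that $\theta\mapsto(h(x_j;\theta))_j$ is injective on $K$ with injective derivative. At each $x_j$ place a failure and a censored record on $(t_j-\varepsilon,t_j]$, with weights 1 and $1/\{\varepsilon h(x_j;\theta_0)\}$. As $\varepsilon\to0$, the log-likelihood tends in $C^2$ to a constant plus $\sum_j(\log\rho_j-\rho_j)$, where $\rho_j=h(x_j;\theta)/h(x_j;\theta_0)$. This limit has a unique nondegenerate maximum at $\theta_0$.

The weighted gradients at $\theta_0$ tend to the vectors $\pm s(x_j;\theta_0)$, which span $\mathbb R^d$. So multiplying the weights by factors $1+o(1)$ makes $\theta_0$ exactly stationary. For small $\varepsilon$ we obtain an informative data set $\mathcal A$ with unique nondegenerate maximizer $\theta_0$. The functions $l_i$ of its censored records separate the points of $K$.

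Pool the records of $\mathcal A$ and $\mathcal D$, say $N$ in all. Suppose that
$$\text{for all positive weights on these records, an interior maximizer is unique.} \tag{4}$$
Let $\Phi$ be the convex set of positive weight vectors for which $\theta_0$ is stationary. Let $\Phi^*\subset\Phi$ consist of those for which $\theta_0$ is a maximizer. It is closed in $\Phi$, and contains $\mathcal A+\delta\mathcal D$ for small $\delta>0$.

It is also open in $\Phi$. Let $w\in\Phi^*$. By (4) and compactness, for $w'$ near $w$ the maximizer $\hat\theta(w')$ is interior, unique and continuous in $w'$. The set $\mathcal M=\{(\theta,w'):\dot l_{w'}(\theta)=0\}$ is an $N$-dimensional manifold near $(\theta_0,w)$, because the $\dot l_i(\theta_0)$ span $\mathbb R^d$. By invariance of domain, the continuous injection $w'\mapsto(\hat\theta(w'),w')$ has open image in $\mathcal M$. This image contains $(\theta_0,w'')$ for all $w''\in\Phi$ near $w$.

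Hence $\Phi^*=\Phi$. So $\theta_0$ is a maximizer for $\mathcal D+\delta\mathcal A$, and letting $\delta\to0$, for $\mathcal D$. Since (c) implies (4), this proves (a). ∎

**Proof of Theorem 2.** By the multinomial central limit theorem, $\sqrt r(W-w)$ converges to a centered Gaussian vector $Z$. Perturbing the full-data weights by $o(r^{-1/2})$ does not change the limit.

(i) By Theorem 1(c), compactness and the implicit function theorem, the maximizer is a smooth function of the weights near $w$. Apply the delta method.

(ii) By the preceding proof, (4) fails for some $\mathcal D$. So some positive $w$ has two maximizers $\theta_0,\theta_1$, one of them interior. Put $L=(l_i)_i$ and $\Delta=L(\theta_1)-L(\theta_0)$. Then $\Delta_i\ne0$ for some censored record.

The variance $\varsigma^2$ of $Z^\top\Delta$ vanishes only if $\pi_i\propto w_i\Delta_i$ on the sampled records. This excludes at most one vector for RDCS. It excludes none for RDS, because $\sum_iw_i\Delta_i=0$.

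Let $\theta^*$ be any maximizer. For one choice of $\theta'\in\{\theta_0,\theta_1\}$, the vector $\Delta'=L(\theta')-L(\theta^*)$ satisfies $\operatorname{Var}(Z^\top\Delta')\ge\varsigma^2/4$. Let $C$ be a Lipschitz constant of $L$ on $K$. If $\|\tilde\theta-\theta^*\|\le4\varepsilon$, then
$$(W-w)^\top\Delta'=l_W(\theta')-l_W(\theta^*)\le l_W(\tilde\theta)-l_W(\theta^*)\le4C\varepsilon\|W-w\| .$$
The upper limit of the probability of this event is at most $P(Z^\top\Delta'\le4C\varepsilon\|Z\|)$. This is below $2/3$ for small $\varepsilon$, uniformly in $\theta^*$.

Finally, take any convergent sequence $\theta_r\in K$. If its limit is within $2\varepsilon$ of a maximizer, this bound applies to the event $\|\tilde\theta-\theta_r\|\le\varepsilon$. Otherwise that event has probability tending to zero. ∎

### A.3 Proof of Theorem 3

The main step is a rigidity property of families of plane curves. For a function $y(t,\theta)$, write $u_v=\partial_vy$, $q_v=\partial_v^2y$ and $U_\theta=\{u_v\}$. The class of $q_v$ modulo $U_\theta$ does not depend on the parametrization.

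**Lemma 2.** Let $d\ge3$, and let $y$ be analytic on $J\times\mathcal N$, with $J$ an open interval and $\mathcal N\subset\mathbb R^d$ open. Suppose that, for every $\theta\in\mathcal N$:

- each $u_v$ with $v\neq0$ has at most $d-1$ zeros in $J$, counted with multiplicity;
- **(T)** if $u_v$ has $d-1$ distinct zeros, then some element of $U_\theta$ has the same value and slope as $q_v$ at each of them.

Then for each $\theta$ there is an analytic function $a$ on $J$ with $q_v+au_v^2\in U_\theta$ for all $v$.

*Proof.* Steps 1–4 prove the conclusion for $d=3$ near any point of $J$. Step 5 completes the proof.

*Step 1: an integral identity.* The Wronskian of $U_\theta$ is nonzero. So locally $y$ is the general solution of an analytic equation $y'''=F(t,y,y_1,y_2)$, where $y_1=y'$ and $y_2=y''$. Let $D$ be the total derivative along solutions, and put $A=F_{y_2}$. Differentiating in the direction $v$ gives
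$$\mathcal Lu=0,\qquad\mathcal Lq=B(u),\qquad\mathcal L=D^3-AD^2-F_{y_1}D-F_y .$$
Here $B(u)$ is the Hessian form of $F$ in $(y,y_1,y_2)$, evaluated at $(u,u',u'')$. Also $\ker\mathcal L=U_\theta$.

Let $g>0$ satisfy $g'=Ag/3$. Then $\mathcal L(gf)=g\{f'''-2Mf'-(M'+\Omega)f\}$, where $2M=F_{y_1}+A^2/3-DA$ and
$$\Omega=F_y+\tfrac16D^2A-\tfrac12DF_{y_1}+\tfrac13AF_{y_1}-\tfrac13A\,DA+\tfrac2{27}A^3$$
is the classical Wünschmann invariant.

Fix $t_0$ and a small $\delta>0$. Let $f$ solve $f'''=2Mf'+(M'+\Omega)f$. Let $f^*$ solve the adjoint equation, which has $-\Omega$ in place of $\Omega$. Require both to vanish at $t_0\pm\delta$ and to have second derivative 2 at $t_0$. Put $u=gf$.

By (T), we may subtract an element of $\ker\mathcal L$ from $q$ so that it has double zeros at $t_0\pm\delta$. Integration by parts then gives
$$\int_{t_0-\delta}^{t_0+\delta}B(u)f^*g^{-1}dt=0. \tag{5}$$

Put $t=t_0+\delta\tau$. The rescaled equations give the following expansions, which also hold for the $\tau$-derivatives:
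$$f=\delta^2(\tau^2-1)+O(\delta^4),\qquad f-f^*=\delta^5\Omega P_0(\tau)+\delta^6(D\Omega)P_1(\tau)+O(\delta^7).$$
Coefficients are evaluated at $t_0$. The polynomials solve $P_j'''=2\tau^j(\tau^2-1)$ with $P_j(\pm1)=P_j''(0)=0$, so
$$P_0=\frac{\tau^5}{30}-\frac{\tau^3}3+\frac{3\tau}{10},\qquad P_1=\frac{\tau^6}{60}-\frac{\tau^4}{12}+\frac1{15}.$$

Using $\mathcal Lu=0$ and comparing coefficients, we can write
$$uB(u)=(D-\tfrac23A)\{u^2(\alpha u''+\beta u'+\gamma u)\}+u(b_2u''^2+b_1u'^2+b_0u^2), \tag{6}$$
where
$$\alpha=A_{y_1},\qquad\beta=2A_y-D\alpha-\tfrac13A\alpha,\qquad3\gamma=2F_{yy_1}-D\beta+\tfrac23A\beta-\alpha F_{y_1},$$
$$b_2=A_{y_2},\qquad b_1=F_{y_1y_1}-2\beta,\qquad b_0=F_{yy}-D\gamma+\tfrac23A\gamma-\alpha F_y .$$
After division by $g^2$, the first term on the right of (6) is the derivative of a function that vanishes at $t_0\pm\delta$. So (5) becomes
$$\int(b_2u''^2+b_1u'^2+b_0u^2)fg^{-1}dt=\int B(u)(f-f^*)g^{-1}dt. \tag{7}$$
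The three terms on the left start with nonzero multiples of $b_2\delta^3$, $b_1\delta^5$ and $b_0\delta^7$. Since $t_0$ and $\theta$ are arbitrary, relations obtained from (7) are identities in $(t,y,y_1,y_2)$.

*Step 2: normalizing $A$.* The right side of (7) is $O(\delta^6)$. So $b_2\equiv0$, and then $b_1\equiv0$. The coefficient of $y_2$ in $b_1$ is $3A_{y_1y_1}$. Hence $A=A_0(t,y)+A_1(t,y)y_1$.

Replace $y$ by $\psi(t,y)$, where $\psi_y\ne0$. This replaces $u$ by $\psi_yu$ and $q$ by $\psi_yq+\psi_{yy}u^2$, so it preserves both the hypotheses and the conclusion. It adds $3(\psi_{ty}+\psi_{yy}y_1)/\psi_y$ to $A$. Choosing $\psi_{yy}=-A_1\psi_y/3$, we may assume $A=A(t,y)$. Then $\alpha=0$ and $\beta=2k$, where $k=A_y$.

*Step 3: the form of $F$.* From $b_1=0$ we get
$$F=Ay_2+2ky_1^2+E(t,y)y_1+E_0(t,y),\qquad\gamma=2k_yy_1+\tfrac23(E_y-k_t)+\tfrac49Ak .$$
Now $B(u)=O(\delta^2)$, so the right side of (7) is $O(\delta^8)$, and $b_0\equiv0$. The coefficient of $y_2$ in $b_0$ is $-k_y$, so $k=k(t)$. The coefficient of $y_1$ then gives $E_{yy}=\gamma_y$. Therefore
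$$E_{yy}=\gamma_y=\tfrac43k^2,\qquad\Omega=-\tfrac56ky_2+\big(\tfrac12E_y+Ak-\tfrac53k'\big)y_1+\Omega_0(t,y). \tag{8}$$

*Step 4: the term of order $\delta^9$.* The left side of (7) is now zero. Put $\tilde\beta=\beta g$ and $\tilde\gamma=(\gamma+A\beta/3)g$. By (6),
$$\begin{aligned}B(u)/g&=\tilde\beta(2f'^2+ff'')+(\tilde\beta'+3\tilde\gamma)ff'+\tilde\gamma'f^2\\&=\delta^2\tilde\beta(10\tau^2-2)+\delta^3\{\tilde\beta'\tau(10\tau^2-2)+(\tilde\beta'+3\tilde\gamma)\,2\tau(\tau^2-1)\}+O(\delta^4).\end{aligned}$$
Over $[-1,1]$,
$$\int(10\tau^2-2)P_1=\tfrac{32}{945},\qquad\int\tau(10\tau^2-2)P_0=\tfrac{160}{945},\qquad\int2\tau(\tau^2-1)P_0=-\tfrac{416}{4725}.$$
So the coefficient of $\delta^9$ in (7) gives $5\tilde\beta D\Omega+(12\tilde\beta'-39\tilde\gamma)\Omega=0$. Equivalently,
$$5\beta D\Omega+(12D\beta-9A\beta-39\gamma)\Omega=0. \tag{9}$$

Apply $\partial_y\partial_{y_2}$ to (9). By (8), $\partial_y\partial_{y_2}D\Omega=\frac56k^2$ and $\partial_{y_2}\Omega=-\frac56k$. The bracket in (9) depends only on $(t,y)$, and its $y$-derivative is $-70k^2$. We obtain $\frac{200}3k^3=0$, so $k=\beta=0$.

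Now (9) reads $\gamma\Omega=0$, with $\gamma=\frac23E_y$. The coefficient of $y_1$ is $E_y^2/3$, so $\gamma=0$. By (6), $B=0$. Thus $q_v\in U_\theta$ for all $v$ in the normalized variable, which is the required conclusion.

*Step 5: all $d\ge3$ and all of $J$.* Fix $\theta$. For $t_1<\dots<t_{d-1}$ in $J$, let $u_v\ne0$ vanish at these points. It is unique up to scale, and its zeros are simple. The element $c$ in (T) is unique, because $2(d-1)\ge d$. By Hermite interpolation it depends analytically on the $t_j$. So
$$a(t;t_1,\dots,t_{d-1})=(c-q_v)/u_v^2$$
is analytic in all its arguments and does not depend on the scale of $v$.

Choose two adjacent zeros and freeze the other $d-3$. The parameters that preserve the values of $y$ at the frozen points form, near $\theta$, a three-dimensional manifold. Its score space consists of the elements of $U$ vanishing at those points. It inherits (T), because its second derivatives vanish at the frozen points, and therefore so do the matching elements $c$.

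Apply Steps 1–4 to this manifold, near a point between the two chosen zeros. By uniqueness of $c$, the function $a$ does not depend on those two zeros when they and $t$ are near that point. By analyticity it does not depend on them at all. The pair was arbitrary, so $a=a(t)$.

Thus $q_v+au_v^2\in U_\theta$ on the nonempty open set of $v$ for which $u_v$ has $d-1$ simple zeros. The expression is quadratic in $v$, so this holds for all $v$. ∎

**Proof of Theorem 3.** Under (b), every $l_w$ is concave in $\xi$, which gives (a). Assume (a), and fix $\theta^*$.

*The identity on a curve.* Choose $d$ points of $\mathcal X$ with independent scores at $\theta^*$, and a path through them. A close Bernstein approximation of the path is a polynomial curve $x(t)$ in the convex set $\mathcal X$, along which the score components are independent. Their Wronskian is analytic, and so is nonzero at some $t^*$.

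Hence $y(t,\theta)=\log h(x(t);\theta)$ satisfies the first hypothesis of Lemma 2 on a small neighborhood $J\times\mathcal N$ of $(t^*,\theta^*)$. Inequality (3) gives (T). So for each $\theta\in\mathcal N$ there is a quadratic map $\Gamma_\theta:\mathbb R^d\to\mathbb R^d$ with $q_v+au_v^2=\Gamma_\theta(v)^\top s$ along the curve.

Let $V$ be the open set of $v$ for which $u_v$ has $d-1$ simple zeros in $J$. For $v\in V$, the function $\Gamma_\theta(v)^\top s$ is the unique interpolant in (T). Finitely many such $v$ determine a quadratic map, so $\Gamma_\theta$ is analytic in $\theta$. Uniqueness also identifies this function with the $c$ of (3). Thus
$$0\le\Gamma_\theta(v)^\top s(x)-q_v(x)\le(v^\top s(x))^2\qquad(x\in\mathcal X,\ v\in V). \tag{10}$$

*Extension to $\mathcal X$.* For $x$ near $x(t^*)$, the hyperplane $s(x)^\perp$ meets $V$. By (10), the middle quadratic form vanishes to second order on an open piece of this hyperplane. So it is a multiple of $(v^\top s(x))^2$.

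Linear dependence of these two forms is an analytic condition on $x$, so it holds throughout $\mathcal X$. By (10), the middle form vanishes if $s(x)=0$, and otherwise the factor lies in $[0,1]$. This proves (2) in the form
$$q_v-\Gamma_\theta(v)^\top s=-a\,u_v^2,\qquad0\le a\le1. \tag{11}$$

*The coordinates.* Let $\nabla$ be the torsion-free connection on $\mathcal N$ whose Christoffel symbols are given by $\Gamma_\theta$. For $y=\log h(x;\cdot)$, equation (11) says $\nabla dy=-a\,dy\otimes dy$. Where $dy\ne0$, the function $a$ is analytic in $\theta$. Differentiating again and antisymmetrizing, the curvature satisfies
$$\mathcal R(v_1,v_2)\,dy=-(da\wedge dy)(v_1,v_2)\,dy .$$
So every nonzero score is an eigenvector of $\mathcal R(v_1,v_2)$. Among the scores at $d+1$ points of $J$, any $d$ are independent. Hence the curvature operator is scalar, say $\varpi(v_1,v_2)$ times the identity.

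The first Bianchi identity gives
$$\varpi(v_1,v_2)v_3+\varpi(v_2,v_3)v_1+\varpi(v_3,v_1)v_2=0 .$$
Since $d\ge3$, we may take the three vectors independent, so $\varpi=0$. A flat torsion-free connection has local affine coordinates $\xi$, which we restrict to a ball.

In these coordinates $\partial_\xi^2y=-a\,(\partial_\xi y)(\partial_\xi y)^\top$. Along a segment, the derivative of $\partial_\xi y$ is therefore a bounded scalar multiple of $\partial_\xi y$. So this gradient either vanishes identically or keeps a fixed direction $b(x)$. Thus $y=\phi_x(b(x)^\top\xi)$ with $\phi_x''=-a\phi_x'^2$. Since $0\le a\le1$, the function $\phi_x$ is concave and $G_x=e^{\phi_x}$ is convex. ∎

### A.4 Proofs of Theorem 4 and Proposition 1

Let $S$ and $\lambda$ be the standard normal survival function and hazard. Let $k(z)=\lambda(z)-z$ be the mean residual life, and put $R=1/k$. The statements about $\lambda$ in the next lemma are due to Sampford (1953).

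**Lemma 3.** We have $0<\lambda'<1$, $0<R'<1$, $R>\lambda$, $\lambda''>0$ and $R''>0$. Moreover,
$$\lambda'>\frac{4R'-2}{1+2R'}. \tag{12}$$

*Proof.* Let $Y$ be the residual life at $z$. Then $\lambda'=\lambda k=1-\operatorname{Var}Y\in(0,1)$. So $k$ decreases, $R>\lambda$, and $R'=\operatorname{Var}Y/k^2>0$. Also $EY^2=2E\int_0^Yk(z+t)\,dt<2k^2$, which gives $R'<1$.

We have $\lambda'=\lambda^2-z\lambda$ and $R'=R^2-zR-1$. So both functions satisfy
$$w'''=(2w-z)w''+2w'(w'-1),\qquad2w-z>0 .$$
If $w''\le0$ somewhere, then $w''$ is negative and decreasing afterwards. This contradicts $w'>0$.

At $z=-1,0,1$, the pairs $(\lambda',R')$ are $(0.370,0.380)$, $(0.637,0.571)$ and $(0.801,0.722)$, to three decimals. Both sides of (12) increase with $z$. On the four intervals cut out by these points, the right side is below $0,\ 0.14,\ 0.37,\ 0.67$, respectively. The left side exceeds $0,\ 0.36,\ 0.63,\ 0.80$. ∎

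**Proof of Theorem 4(i).** In log age $\tau$ the hazard is $b\lambda(z)$, where $b=1/\sigma$ and $z=b(\tau-\mu)$. It suffices to find a curve along which the hazard is log-concave at every age, and strictly convex at all ages but one.

If the two parameters have the same $\sigma$, vary $\mu$ linearly. Then $(\log\lambda)''=k'<0$ and $\lambda''>0$ give the claim.

*The curve.* Otherwise let $b_1>b_0$. The hazard ratio tends to 0 as $\tau\to-\infty$, and to $(b_1/b_0)^2>1$ as $\tau\to\infty$. So the hazards share a value $h_0$ at some age, which we translate to $\tau=0$. The parameters with this value form the curve
$$z=b\tau+z_0,\qquad b=h_0/\lambda(z_0),\qquad z_0\in\mathbb R .$$
Parametrize it by $\nu=h_0k(z_0)/\lambda(z_0)$, the slope of the log hazard $y$ at $\tau=0$. Note that $d\nu/dz_0<0$. Let dots denote $\nu$-derivatives at fixed $\tau$. Direct calculation gives $\dot b=1/\{R(z_0)-z_0\}>0$. Since $R'<1$, this increases with $z_0$, so $\ddot b<0$.

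Put $u=(b/\dot b)\dot y$ and $e=-(b/\dot b)^2\ddot y$, regarded as functions of $z$. By the choice of $\nu$, we have $u(z_0)=e(z_0)=e'(z_0)=0$. We must show
$$0<e<u^2\qquad(z\ne z_0). \tag{13}$$

Let $X(z)=z+R(z)$, $X_0=X(z_0)$ and $\zeta=b\ddot b/\dot b^2<0$. Differentiating $y=\log b+\log\lambda(z)$ gives, for some constant $\zeta_1$,
$$u=1+(z-X_0)k=k(X-X_0),\qquad e=1-(z-X_0)^2k'-\zeta(1+zk)-\zeta_1k .$$

*Two differential identities.* The function $\partial_\tau y-\exp(y)$ is the derivative of a normal log-density, so it is affine in $\tau$. Differentiating it twice in $\nu$ shows that $e'-\lambda e+\lambda u^2$ is affine in $z$. It vanishes at $z_0$, so it equals $\kappa(z-z_0)$ for a constant $\kappa$. Hence
$$(Se)'=S\{\kappa(z-z_0)-\lambda u^2\},\qquad\{S(u^2-e)\}'=S\{2uu'-\kappa(z-z_0)\}. \tag{14}$$
Both $Se$ and $S(u^2-e)$ vanish at $z_0$ and at $+\infty$. In particular, $\kappa>0$.

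As $z\to\infty$, we have $zk\to1$ and $z^2k'\to-1$. So $u\to2$ and $e\to2-2\zeta$. L'Hôpital's rule and (14) give $e\to4-\kappa$. Therefore $\kappa=2+2\zeta<2$.

*The upper bound in (13).* We have $k''>0$, and $R''>0$ means $kk''<2k'^2$. Wherever $u'=k+(z-X_0)k'\ge0$, it follows that
$$u''=2k'+(z-X_0)k''\le2k'+kk''/|k'|<0 .$$
Also $u'(z_0)>0$. So there is $z_1\in(z_0,\infty]$ such that $u$ is increasing and strictly concave before $z_1$, and $u'\le0$ after it.

Before $z_1$, both $u'$ and $u/(z-z_0)$ are positive and decreasing. After $z_1$, their product is nonpositive. Hence $2uu'/(z-z_0)-\kappa$ changes sign at most once, from positive to negative. By the boundary values in (14), it does so to the right of $z_0$. Thus $S(u^2-e)$ decreases to 0 at $z_0$, then increases, then decreases to 0. This proves $e<u^2$.

*The lower bound in (13).* For $z<z_0$, (14) gives $(Se)'<0$, so $e>0$. For $z>z_0$, put
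$$Q=\frac{\lambda u^2}{z-z_0},\qquad p=\frac{X-X_0}{z-z_0}.$$
Since $R$ is increasing and convex, $1<p<1+R'(z)$. Therefore $2(1+R')p-p^2\ge1+2R'$. Also $Q=\lambda k^2p^2(z-z_0)$. Wherever $Q\le2$, inequality (12) gives
$$(\log Q)'=k(1-2R')+\frac{\lambda k^2\{2(1+R')p-p^2\}}Q\ge k\Big\{1-2R'+\frac{\lambda'}2(1+2R')\Big\}>0 .$$
Since $Q(z_0+)=0$ and $0<\kappa<2$, the function $Q$ crosses the level $\kappa$ at most once, and upwards. By (14) and its boundary values, $Se$ increases and then decreases to 0. This proves (13).

So every $l_i$ is strictly concave along the curve. If $l_w$ is stationary at one endpoint, it is strictly smaller at the other. ∎

**Proof of Theorem 4(ii).** Use the coordinates $(b,b\mu)$. The space $U_\theta$ is spanned by $k$ and $1+zk$. Condition (2) and its polarization would give
$$k'+ak^2\in U_\theta,\qquad zk'+ak(1+zk)\in U_\theta .$$
Eliminating $a$ gives $k'=c_0(1+zk)^2+c_1k(1+zk)+c_2k^2$ for some constants. As $z\to-\infty$, both $k+z$ and $k'+1$ decay faster than any power. So
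$$-1\equiv c_0(1-z^2)^2-c_1z(1-z^2)+c_2z^2,$$
which is impossible.

If all the likelihoods were concave in some coordinates, short records would give $0\le-q_v\le u_v^2$ for all $v$. This implies (2). ∎

**Proof of Proposition 1.** *Log-logistic.* In log age, consider the curve
$$h=\frac b{1+(b-1)e^{-b\tau}},\qquad b>1.$$
The value and slope of $\log h$ at $\tau=0$ are coordinates for the model, and along this curve they equal 0 and $b-1$. So $u$ vanishes at 0, and $q$ has a double zero there. By (3), $c$ also has a double zero, so $c=0$. Then (3) requires $\partial_b^2h\ge0$ for all $\tau$. But $\partial_b^2h\sim-b(b-1)\tau^2e^{-b\tau}$ as $\tau\to\infty$.

*Gamma.* Take rate 1 and shape $\alpha$, and differentiate in the log rate. Then $u=m(t)$, the mean residual life, and $q=tm'(t)$. As $t\to0$, we have $u\to\alpha$ and $q\to0$, while the shape score is unbounded. So (3) forces $c=c_0m$ with $c_0\le\alpha$. Hence $tm'\le\alpha m$, and $m(2)\le2^\alpha m(1)$.

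As $\alpha\to0$, $m$ tends to the mean residual life of the kernel $e^{-t}/t$. This limit is strictly increasing, because the kernel is strictly log-convex. So the inequality fails for small $\alpha$. ∎

### A.5 Proofs for Section 5

**Proof of Corollary 1.** Use the notation of A.1. Let $H_j$ be the span of the parameter derivatives of $h_j$, and put $H=H_1\oplus H_2$. With $\varrho=(1-a)/h$, condition (2) says
$$\partial_i\partial_jh-\varrho\,\partial_ih\,\partial_jh\in H .$$
In the coordinates $(\log\lambda,\beta_2)$, this gives $\chi\log^jt\in H$ for $j=0,1,2$, where $\chi=h_2-\varrho h_2^2$. These relations extend analytically to $(0,\infty)$. Comparing growth at infinity for $j=2$ shows that $\chi\in H_1$. So $m=\varrho h_2\log t=(1-\chi/h_2)\log t$ is asymptotic to $\log t$.

Mixed derivatives between the two failure modes vanish, so $mH_1\subset H$. By rapid decay, $mH_1\subset H_1$. The Cayley–Hamilton theorem now shows that $m$ satisfies a polynomial equation with constant coefficients. This is impossible, because $m$ is unbounded. Theorem 3 completes the proof. ∎

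**Proof of Proposition 2.** Any open set of parameters contains an open set $\mathcal N$ on which the first hypothesis of Lemma 2 holds, for some age interval $J$. By Corollary 1, (T) fails for some $\theta_0\in\mathcal N$ and some zeros $t_1,\dots,t_{d-1}$.

Use coordinates $(\alpha,\nu)$ centered at $\theta_0$, where $\alpha_j=\log\rho(t_j)$ and $\rho=h(\cdot\,;\theta)/h(\cdot\,;\theta_0)$. Let $b_j(\nu)$ be the slope of $\log\rho$ at $t_j$ when $\alpha=0$. The failure of (T) says that $b''(0)$ is not a multiple of $b'(0)\ne0$.

At the parameter $(\varepsilon\alpha,\nu)$,
$$\log\rho(t_j+\varepsilon\tau)=\varepsilon\{\alpha_j+\tau b_j(\nu)\}+\varepsilon^2p_j(\tau;\alpha,\nu)+O(\varepsilon^3),$$
where $p_j$ is a polynomial in $\tau$. This holds locally uniformly, with two derivatives in $(\alpha,\nu)$.

Let $Y$ be the number at risk and $M$ the counting process martingale. The log-likelihood ratio is
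$$\int\log\rho\,dM-\int(\rho-1-\log\rho)hY\,dt .$$
In each window, $Y/n\to1$ uniformly in probability, and the total variation of $M$ is $O_p(\varepsilon^{-2})$. The variables $\varepsilon\int\tau^i\,dM$ are jointly asymptotically normal by the martingale central limit theorem. So the ratio converges in law, in $C^2$ on compact sets, to
$$\sum_j\big[\alpha_jZ_j+b_j(\nu)Z_j^*-h(t_j;\theta_0)\{\alpha_j^2+b_j(\nu)^2/3\}\big],$$
where the $Z_j$ and $Z_j^*$ are independent nondegenerate normal variables.

Take $Z=0$, and take $Z^*$ orthogonal to $b'(0)$ with $b''(0)^\top Z^*$ large. Then the origin is a nondegenerate saddle. Such a saddle persists under small $C^2$ perturbations, and $(Z,Z^*)$ has full support. ∎

**Proof of Corollary 2.** Use the notation of A.1 and the coordinates $(1,\mu,\gamma)/\sigma$. A direction is described by a number $\nu$ and an affine function $\ell(z)$, with
$$u=\nu+\varphi'\cdot(\nu\omega+\ell),\qquad q=-\nu^2+\varphi''\cdot(\nu\omega+\ell)^2 .$$
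Suppose the model is unimodal on an open set, so that (2) holds there. Put $\chi=\varphi''+a\varphi'^2$. The directions $(\nu,\ell)=(0,1)$ and $(0,z_1)$ show that both $\chi$ and $\chi z_1^2$ lie in $U_\theta$. For fixed $\omega$, elements of $U_\theta$ are affine in $z_1$. So $\chi=0$, and $a$ depends only on $\omega$ wherever $\varphi'\neq0$.

Polarizing (2) between $(1,0)$ and $(0,z_1)$ gives $a\varphi'z_1\in U_\theta$. Hence $a$ is constant wherever $\varphi'\ne0$. By analyticity, $\varphi''=-a\varphi'^2$ on all of $\mathbb R$. If $a\ne0$, every nonzero solution $\varphi'$ has a pole. So $\varphi$ is affine, which is the Weibull model.

Conversely, the Weibull log hazard is $\xi_0+\xi_1\log t+z^\top\xi_2$ on the convex set $\{\xi_1>-1\}$. Every $l_w$ is concave in $\xi$. ∎
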